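# A short convergence proof for a double inertial proximal gradient method under a sharp relaxation condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mouktonglang, Chaiwino and Suparatulatorn stated a weak convergence theorem for a double inertial proximal gradient method that seeks a minimizer of a convex composite function among the fixed points of a $\mu$-demicontractive mapping. Read literally, their theorem is false, because it lets the relaxation parameters $\eta_n$ tend to $1-\mu$. We give a short proof under their hypotheses together with $\limsup_n\min\{\eta_n,\eta_{n+1}\}<1-\mu$. For each of their admissible sequences $\{\eta_n\}$ that violates this condition, we construct a counterexample in $\ell^2$. The proof therefore covers exactly the relaxation sequences for which their statement is true. It uses one descent inequality and one almost decreasing quantity, and no monotone operator theory.

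**Mathematics Subject Classification:** 47H10; 65K05; 90C25

**Keywords:** Proximal gradient method; Mann iteration; Demicontractive mapping; Inertial method; Weak convergence

## 1 Introduction

Many models in signal and image recovery, the LASSO [1] among them, ask for a minimizer of the sum of a smooth and a nonsmooth convex function. Proximal gradient methods, often with inertia [2], are the usual tool for such models. Further requirements on the solution can be expressed as a fixed point equation.

In what follows, $\mathcal H$ is a real Hilbert space. The first problem is

$$\min_{x\in\mathcal H}F(x),\qquad F:=f+g,\tag{1.1}$$

where $f$ is convex with a Lipschitz gradient and $g$ is proper, convex and lower semicontinuous (l.s.c.). Tseng's method [3] follows each proximal gradient step with a gradient correction. Solodov and Svaiter [4] interpreted it as an inexact proximal point method, and Banert and Boţ [5, Remark 4] estimated the objective values along its iterates. Adaptive step sizes that may increase by summable amounts were analyzed by Liu and Yang [6]. An inertial version of Tseng's method for (1.1) was studied by Kankam et al. [7].

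The second problem is

$$\text{find }x\in Fix(T):=\{x\in\mathcal H:Tx=x\}\tag{1.2}$$

for a mapping $T:\mathcal H\to\mathcal H$. Hicks and Kubicek [8] and Măruşter [9] studied the Mann iteration for demicontractive $T$. General theorems on inertial fixed point iterations were given by Combettes and Glaudin [10] and by Cortild and Peypouquet [11], but they do not directly yield the result considered here. In [10, Theorem 3.1(vii)], a summability property of the iterates and the location of their weak cluster points are hypotheses. In [11, Theorem 2.1], the inertial coefficients are nondecreasing, so they are summable only if they vanish.

In 2024, Mouktonglang, Chaiwino and Suparatulatorn [12] combined two summable inertial steps, an adaptive Tseng step and a Mann step to solve (1.1) and (1.2) simultaneously. Their Theorem 3.2 asserts weak convergence when the Mann parameters satisfy $0<\bar\eta<\eta_n<1-\mu$. Their argument, the only one for this theorem that we know, has six claims. It imports the maximal monotonicity of $\nabla f+\partial g$, two lemmas on real sequences, the step size analysis of [6], and Opial's lemma. At [12, (3.8)] it also tacitly uses $\limsup_n\eta_n<1-\mu$. Some such assumption is unavoidable, since Example 4.1 below refutes the literal statement on the real line.

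In this article we prove the theorem with the tacit assumption weakened to

$$\limsup_{n\to\infty}\min\{\eta_n,\eta_{n+1}\}<1-\mu$$

and all other hypotheses unchanged (Theorem 3.2). We then show that no weaker additional condition on $\{\eta_n\}$ suffices (Theorem 4.2). Two choices make the proof short.

- We follow the distance from the iterate to a solution *plus the length of the inertial step*. This quantity satisfies a one-step recursion. Its convergence shows at once that the iterates are bounded, that the distances converge, and that all terms of the descent inequality vanish in the limit. No two-step recursion or expansion of squared inertial terms is needed.
- We keep the objective gap in the descent inequality. Weak cluster points are then minimizers by lower semicontinuity, so maximal monotonicity is not needed.

Several ingredients are known. The estimate for the Tseng step is that of [5], and the estimate for the Mann step goes back to [8, 9]. The combined inertial coefficient $\Lambda_n$ appears in [12], the factor $1+2\Lambda_n$ appears in a lemma of Hanjing and Suantai [13], and the closing argument is Opial's [14]. We prove what we need of each. We have not seen the above condition on consecutive parameters, or its necessity, elsewhere.

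## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. For $u,w,x,y\in\mathcal H$ and $\eta\in\mathbb R$, expanding the squares gives

$$\|w-x\|^2-\|u-x\|^2=\|w-y\|^2-\|u-y\|^2+2\langle w-u,y-x\rangle\tag{2.1}$$

and

$$\|(1-\eta)x+\eta y\|^2=(1-\eta)\|x\|^2+\eta\|y\|^2-\eta(1-\eta)\|x-y\|^2.\tag{2.2}$$

**Definition 2.1** For a proper, convex, l.s.c. function $g$ and $\tau>0$, the point $\operatorname{prox}_{\tau g}(s)$ is the unique minimizer of $g+\frac1{2\tau}\|\cdot-s\|^2$.

**Definition 2.2** Let $T:\mathcal H\to\mathcal H$ have a fixed point, and let $\mu\in[0,1)$.

(i) $T$ is *$\mu$-demicontractive* if $\|Tx-p\|^2\le\|x-p\|^2+\mu\|Tx-x\|^2$ whenever $x\in\mathcal H$ and $p\in Fix(T)$.

(ii) $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ imply $x\in Fix(T)$.

We use the following textbook facts [15]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences, and convex l.s.c. functions are weakly l.s.c. For all $x\in\mathcal H$,

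$$f(y)-f(x)\le\langle\nabla f(y),y-x\rangle\quad\text{if $f$ is convex and differentiable},\tag{2.3}$$

$$\tau\big(g(y)-g(x)\big)\le\langle s-y,y-x\rangle\quad\text{if }y=\operatorname{prox}_{\tau g}(s).\tag{2.4}$$

The only lemma we need is classical.

**Lemma 2.3** *Let $a_n,\varepsilon_n\ge0$ and $\sum_n\varepsilon_n<\infty$. If $a_{n+1}\le(1+\varepsilon_n)a_n$ for all large $n$, then $\{a_n\}$ converges.*

*Proof* The products $P_n=\prod_{j<n}(1+\varepsilon_j)$ converge, and $a_n/P_n$ is nonnegative and eventually nonincreasing. □

## 3 Main result

The standing conditions and the algorithm are those of [12].

*Condition 1.* The functions $f:\mathcal H\to\mathbb R$ and $g:\mathcal H\to(-\infty,+\infty]$ are proper, convex and l.s.c.

*Condition 2.* The gradient $\nabla f$ exists and is Lipschitz continuous with constant $L>0$.

*Condition 3.* The mapping $T:\mathcal H\to\mathcal H$ is $\mu$-demicontractive, and $I-T$ is demiclosed at zero.

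*Condition 4.* The solution set $\Psi:=\arg\min F\cap Fix(T)$ contains at least one point.

---

**Algorithm 1** ([12])

*Initialization:* Take $s_0,s_1\in\mathcal H$, $\lambda\in(0,1)$, $\tau_1>0$, and parameters $\eta_n\in(0,1)$, $\theta_n,\zeta_n,p_n\ge0$, $q_n\ge1$. For $n=1,2,\dots$, perform the two steps below.

*Step 1.* Set

$$\begin{aligned}
z_n&=s_n+\theta_n(s_n-s_{n-1}),\\
w_n&=z_n+\zeta_n(z_n-s_{n-1}),\\
y_n&=\operatorname{prox}_{\tau_ng}\big(w_n-\tau_n\nabla f(w_n)\big),\\
u_n&=y_n+\tau_n\big(\nabla f(w_n)-\nabla f(y_n)\big),\\
s_{n+1}&=(1-\eta_n)u_n+\eta_nTu_n.
\end{aligned}$$

Terminate if $w_n=y_n=u_n=Tu_n$.

*Step 2.* Set

$$\tau_{n+1}=\min\left\{\frac{\lambda q_n\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|},\ \tau_n+p_n\right\},$$

where the quotient is read as $+\infty$ if its denominator is zero.

---

*Remark 3.1* Adding $\tau_n$ times (2.3) to (2.4), with $y=y_n$ and $s=w_n-\tau_n\nabla f(w_n)$, gives

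$$\tau_n\big(F(y_n)-F(x)\big)\le\langle w_n-u_n,y_n-x\rangle\qquad(x\in\mathcal H).\tag{3.1}$$

In particular, if the algorithm terminates, then $w_n=y_n\in\Psi$. From now on we consider infinite runs.

**Theorem 3.2** *Suppose that Conditions 1–4 hold and that*

- (C1) $\sum_np_n<\infty$;
- (C2) $q_n\to1$;
- (C3) $\bar\eta<\eta_n<1-\mu$ *for all $n$, where* $\bar\eta>0$;
- (C4) $\sum_n\theta_n<\infty$;
- (C5) $\sum_n\zeta_n<\infty$;
- (C6) $\limsup_n\min\{\eta_n,\eta_{n+1}\}<1-\mu$.

*Then the sequence $\{s_n\}$ of Algorithm 1 converges weakly to a point of $\Psi$.*

Here (C1)–(C5) are the hypotheses of [12, Theorem 3.2], and (C6) is the correction.

*Proof* Fix $\tilde s\in\Psi$ and $\varrho\in(\lambda,1)$, and put $\underline\tau=\min\{\tau_1,\lambda/L\}$.

*Claim 1. We have $\tau_n\ge\underline\tau$ for all $n$, and $\|u_n-y_n\|\le\varrho\|w_n-y_n\|$ for all large $n$.*

The quotient in Step 2 is at least $\lambda/L$, so $\tau_n\ge\underline\tau$ by induction. Hence $\tau_{n+1}\le(1+p_n/\underline\tau)\tau_n$, and $\{\tau_n\}$ has a positive limit by (C1) and Lemma 2.3. Step 2 also gives

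$$\|u_n-y_n\|=\tau_n\|\nabla f(w_n)-\nabla f(y_n)\|\le\frac{\lambda q_n\tau_n}{\tau_{n+1}}\|w_n-y_n\|,$$

and the last coefficient tends to $\lambda<\varrho$ by (C2).

*Claim 2. For all large $n$,*

$$\begin{aligned}
\|w_n-\tilde s\|^2-\|s_{n+1}-\tilde s\|^2\ge{}&(1-\varrho^2)\|w_n-y_n\|^2+2\underline\tau\big(F(y_n)-\min F\big)\\
&+\bar\eta(1-\mu-\eta_n)\|Tu_n-u_n\|^2.
\end{aligned}\tag{3.2}$$

By (2.1), Claim 1 and (3.1) with $x=\tilde s$,

$$\|w_n-\tilde s\|^2-\|u_n-\tilde s\|^2\ge(1-\varrho^2)\|w_n-y_n\|^2+2\tau_n\big(F(y_n)-\min F\big).$$

By (2.2) and demicontractivity,

$$\|u_n-\tilde s\|^2-\|s_{n+1}-\tilde s\|^2\ge\eta_n(1-\mu-\eta_n)\|Tu_n-u_n\|^2.$$

Add these inequalities and use $\tau_n\ge\underline\tau$ and (C3). Note that all three terms on the right of (3.2) are nonnegative.

*Claim 3. We have $w_n-s_n\to0$, and $\|s_n-\tilde s\|$ and $\|w_n-\tilde s\|$ converge to the same limit.*

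By Step 1, $w_n-s_n=\Lambda_n(s_n-s_{n-1})$, where $\Lambda_n=\theta_n+\zeta_n(1+\theta_n)$ is summable by (C4) and (C5). Put

$$E_n=\|s_n-\tilde s\|+\|w_n-s_n\|.$$

For large $n$, Claim 2 gives $\|s_{n+1}-\tilde s\|\le\|w_n-\tilde s\|\le E_n$. So $s_n$ and $s_{n+1}$ both lie within distance $E_n$ of $\tilde s$, and therefore

$$\|w_{n+1}-s_{n+1}\|\le2\Lambda_{n+1}E_n,\qquad E_{n+1}\le(1+2\Lambda_{n+1})E_n.$$

By the second inequality and Lemma 2.3, $\{E_n\}$ converges. By the first, $w_n-s_n\to0$. Both distances thus tend to $\lim_nE_n$.

*Claim 4. If $s_{n_k}\rightharpoonup s^*$ along a subsequence, then $s^*\in\Psi$.*

By Claim 3, the left side of (3.2) tends to zero, and hence so does each term on the right. With Claims 1 and 3, this gives $s_n-y_n\to0$ and $s_n-u_n\to0$. In particular $y_{n_k}\rightharpoonup s^*$, so

$$F(s^*)\le\liminf_kF(y_{n_k})=\min F.$$

By (C6), for large $k$ we can choose $m_k\in\{n_k-1,n_k\}$ so that $1-\mu-\eta_{m_k}$ stays bounded away from zero. The last term of (3.2) then yields $Tu_{m_k}-u_{m_k}\to0$. The difference $s_{n_k}-u_{m_k}$ equals either $s_{n_k}-u_{n_k}$ or $\eta_{m_k}(Tu_{m_k}-u_{m_k})$, so it tends to zero. Thus $u_{m_k}\rightharpoonup s^*$, and demiclosedness gives $s^*\in Fix(T)$. This proves the claim.

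Finally, $\{s_n\}$ is bounded by Claim 3. Let $a$ and $b$ be weak limits of subsequences. Both lie in $\Psi$, so Claim 3 applies with $\tilde s=a$ and with $\tilde s=b$. Consequently

$$2\langle s_n,a-b\rangle=\|s_n-b\|^2-\|s_n-a\|^2+\|a\|^2-\|b\|^2$$

converges. Passing to the two subsequences gives $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. Hence $\{s_n\}$ converges weakly to a point of $\Psi$. □

*Remark 3.3* Condition (C6) served only to show that $s^*\in Fix(T)$. It can therefore be dropped when $\arg\min F\subset Fix(T)$. This is the case in the signal recovery problem of [12, Sect. 4], where $T=\operatorname{prox}_{cg}(I-c\nabla f)$ for some $c>0$.

## 4 Necessity of the relaxation condition

This section is independent of the proof above. It shows that (C6) excludes only sequences $\{\eta_n\}$ for which the statement in [12] fails.

Take $f=g=0$, $\theta_n=\zeta_n=p_n=0$ and $q_n=1$, with $s_0$, $\lambda$ and $\tau_1$ arbitrary. Then Conditions 1 and 2, (C1), (C2), (C4) and (C5) hold, and $\Psi=Fix(T)$. Moreover $w_n=y_n=u_n=s_n$, so Algorithm 1 becomes

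$$s_{n+1}=(1-\eta_n)s_n+\eta_nTs_n.\tag{4.1}$$

The first counterexample uses the familiar reflection $-I$.

**Example 4.1** Let $\mathcal H=\mathbb R$, $T=-I$, $\mu=0$, $s_1=1$ and $\eta_n=1-\frac1{2(n+1)^2}$. Conditions 3 and 4 hold with $\Psi=\{0\}$, and (C3) holds with $\bar\eta=\frac12$. However, (4.1) gives

$$s_{n+1}=-\Big(1-\frac1{(n+1)^2}\Big)s_n,\qquad\text{so}\qquad s_n=(-1)^{n-1}\frac{n+1}{2n}.$$

This sequence diverges. Here $|Tu_n-u_n|\to1$, contrary to [12, (3.8)].

**Theorem 4.2** *Let $\mu\in[0,1)$, and let $\{\eta_n\}$ satisfy (C3) but not (C6). Then there are a point $s_1\in\ell^2$ and a mapping $T:\ell^2\to\ell^2$ satisfying Condition 3, with $Fix(T)=\{0\}$, such that the sequence (4.1) never reaches $0$ and does not converge weakly.*

*Proof* We first construct the orbit and then define $T$ to fit it. Put $c_n=(1-\mu-\eta_n)/\eta_n>0$. As (C6) fails, there are indices $j_1,j_2,\dots$ with

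$$j_{k+1}\ge j_k+2\qquad\text{and}\qquad\max\{c_{j_k},c_{j_k+1}\}\le2^{-k-2}.$$

Let $J=\{j_k,j_k+1:k\ge1\}$, and let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. Set $v_n=e_0$ if $n=j_k+1$ for some $k$. Otherwise set $v_n=e_k$, where $k\ge1$ is the least index with $n\le j_k$. Then $v_{n+1}\perp v_n$ for $n\in J$, and $v_{n+1}=v_n$ for $n\notin J$. Define

$$\varepsilon_n=\begin{cases}2c_n,&n\in J,\\2^{-n}\eta_n,&n\notin J,\end{cases}\qquad r_n=\prod_{i=1}^{n-1}(1-\varepsilon_i),\qquad s_n=r_nv_n.$$

The numbers $\varepsilon_n$ lie in $(0,1)$ and are summable, so $r_n$ decreases strictly to some $r>0$. Thus the points $s_n$ are distinct and nonzero. Since $s_{j_k}\rightharpoonup0$ and $s_{j_k+1}\to re_0$, they do not converge weakly.

Define $Ts_n=s_n+(s_{n+1}-s_n)/\eta_n$ for $n\ge1$, and $Tx=0$ at all other points. Then (4.1) holds and $Fix(T)=\{0\}$. It remains to check Condition 3.

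*Claim 1. $T$ is $\mu$-demicontractive.*

The required inequality is trivial off the orbit. On the orbit,

$$c_n\|s_{n+1}-s_n\|^2\le\varepsilon_nr_n^2.$$

Indeed, for $n\in J$ the left side is $c_n(r_n^2+r_{n+1}^2)\le2c_nr_n^2$. For $n\notin J$ it is $c_n\varepsilon_n^2r_n^2$, and $c_n\varepsilon_n\le1$. Since also $\|s_{n+1}\|^2\le(1-\varepsilon_n)r_n^2$, identity (2.2) gives

$$\eta_n\big(\|Ts_n\|^2-\|s_n\|^2-\mu\|Ts_n-s_n\|^2\big)=\|s_{n+1}\|^2-\|s_n\|^2+c_n\|s_{n+1}-s_n\|^2\le0.$$

*Claim 2. $I-T$ is demiclosed at zero.*

Let $x_i\rightharpoonup x$ and $Tx_i-x_i\to0$. If infinitely many $x_i$ lie off the orbit, those terms tend to $0$, and so $x=0$.

Otherwise $x_i=s_{n_i}$ for all large $i$. No $s_n$ is a fixed point, so $n_i\to\infty$. For $n\in J$ we have $\|Ts_n-s_n\|\ge\|s_{n+1}-s_n\|\ge r$, so $n_i\notin J$ for large $i$. Hence $v_{n_i}=e_{k_i}$ with $k_i\to\infty$, and again $x=0\in Fix(T)$. □

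Theorems 3.2 and 4.2 together give the following.

**Corollary 4.3** *Fix $\mu\in[0,1)$ and a sequence $\{\eta_n\}$ satisfying (C3). Then (C6) is equivalent to the following statement: in every real Hilbert space, for all data and remaining parameters satisfying Conditions 1–4, (C1), (C2), (C4) and (C5), every infinite run of Algorithm 1 converges weakly to a point of $\Psi$.*
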